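\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TA}{T_{\mathbf A}}
\newcommand{\TJ}{T_{\mathbf J}}
\newcommand{\TB}{T_{\binom{[n]}{\ell}}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\per}{per}

\title{\textbf{Markov Coverage Models: A van der Waerden Inequality\\ for Coverage Times, up to One Draw}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grunbaum and Yaakobi asked whether restricting the admissible draws of a balanced coverage model can only speed up coverage. We study this question for the entire distribution of the coverage time in \emph{Markov models}. Here the items form $\ell$ layers of size $m$, and a draw is a trajectory of a Markov chain with a uniform start and doubly stochastic transition matrices. For $\ell=2$ these models include all regular bipartite graphs. At the earliest possible time, the statement that independent layers are the slowest is the van der Waerden permanent theorem. We prove that it holds at every time, for all $m$ and $\ell$, up to one draw: every Markov model is at least as likely to finish within $t+1$ draws as independent layers are to finish within $t$. The additional draw is not needed if the symmetries of the model are transitive on each layer. Consequently, the conjecture that batch sampling is the slowest holds in the stochastic order for transitive Markov models, and up to one draw for all Markov models. Without the Markov property, linearly many additional draws may be needed. The main tool is a new capacity inequality for Lorentzian polynomials. Whether the additional draw can be removed for all Markov models remains open.
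\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a coverage process, random subsets of $n$ items are drawn independently until every item has been seen. When the subsets are uniform singletons, this is the coupon collector's problem. When they are uniform $\ell$-subsets, it is the \emph{batch model} \cite{stadje}. Such processes describe the number of reads needed in DNA sequencing and storage \cite{bases}, where the items that appear in one read are far from independent.

Motivated by shotgun sequencing, Grunbaum and Yaakobi \cite{GY} asked how this dependence affects the coverage time. They considered \emph{uniform $\ell$-regular models}, in which all draws have size $\ell$ and all items are equally likely. They conjectured that enlarging the family of admissible draws never decreases the expected coverage time, and in particular that the batch model is the slowest. The fastest models are understood when $\ell\mid n$: a partition into blocks maximizes the probability of finishing by every deadline \cite{ZS}. On the slow side, some hypothesis is necessary, as Examples~\ref{ex:fano} and~\ref{ex:parity} show.

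This paper shows that the Markov property is such a hypothesis, up to one draw. Each read is a random path through $\ell$ layers of $m$ items, as when a read passes through $\ell$ sites with $m$ variants each and neighboring sites are linked. For these models the question has an unexpected depth. The probability of finishing in exactly $m$ draws is proportional to a product of permanents. The claim that it is smallest for independent layers is therefore van der Waerden's conjecture, proved by Egorychev \cite{ego} and Falikman \cite{fal}. The same claim at later times is an extension of their theorem from bijections to surjections.

Our main result is this extension, up to one draw. Let $\TA$, $\TJ$ and $\TB$ be the coverage times of a Markov model, of independent layers, and of the batch model, and let $\preceq$ denote the stochastic order. We prove that
\[
\TA\preceq \TJ+1
\qquad\text{and}\qquad
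\TJ\preceq\TB .
\]
One draw suffices however many layers there are, and also at times when the probabilities involved are exponentially small. For transitive Markov models we prove the exact inequality $\TA\preceq\TJ$. We do not prove the exact inequality without symmetry.

The closest earlier work concerns permanents. Friedland \cite{fri} extended the van der Waerden theorem to $t\le m$ draws without collisions. Gurvits \cite{gur08,gur09} introduced the capacity method that we use, and proved the sharp coefficient bound for strongly log-concave polynomials whose degree equals the number of variables. He also conjectured a sharp inequality for inner products of real stable polynomials \cite[Remark~3.10]{gur09}, and related bounds were proved in \cite{AO,SV}. The polynomials that describe coverage are in general not real stable. They do belong to the larger class of Lorentzian polynomials \cite{BH,AOV}, for which coefficient bounds in terms of capacity appear in \cite{gur09,BLP}. The new ingredient here is a downward induction on the degree. It adds one draw at a time and compares the effect with a ratio of Stirling numbers.

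Section~\ref{sec:defs} defines the models, and Section~\ref{sec:tool} translates coverage into operations on polynomials. Section~\ref{sec:main} proves the main result. Section~\ref{sec:trans} treats transitive models and proves a monotonicity property for them. Section~\ref{sec:batch} makes the comparison with the batch model, and Section~\ref{sec:future} lists open questions.

\section{Definitions, Notations and Problem Statements}\label{sec:defs}
Throughout, $m\ge2$, $\ell\ge2$, $n=m\ell$, and $[m]=\{1,\dots,m\}$. For random times $T$ and $T'$, we write $T\preceq T'$ if $\Pr[T\le t]\ge\Pr[T'\le t]$ for all $t$. This implies $\E[T]\le\E[T']$. The all-ones vector is $\one$, and $J$ is the $m\times m$ matrix with all entries $1/m$. The number of partitions of $[t]$ into $m$ non-empty blocks is $S(t,m)$, and
\[
\Phi_m(t)=\frac{m!\,S(t,m)}{m^t}
\]
is the probability that a classical collector of $m$ coupons finishes within $t$ draws. As in \cite{GY}, $\mathcal U_{n,\ell}$ is the class of hypergraphs on $n$ items whose hyperedges have size $\ell$ and whose items all have the same positive degree. A draw from such a hypergraph is a uniform hyperedge.

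\begin{problem}\label{pr:markov}
\textbf{The Markov Coverage Problem.}
Let $\mathbf A=(A_1,\dots,A_{\ell-1})$ be doubly stochastic $m\times m$ matrices. The items are $[\ell]\times[m]$, and $\{k\}\times[m]$ is the $k$-th \emph{layer}. In one draw, $X_1$ is uniform on $[m]$, each $X_{k+1}$ is chosen according to row $X_k$ of $A_k$, and the items $(k,X_k)$, $k\in[\ell]$, are revealed. Let $\TA$ be the number of independent draws needed to reveal all items. The problem is to bound $\Pr[\TA\le t]$ from below, uniformly in $\mathbf A$.
\end{problem}

\begin{example}
Join every two consecutive layers by a regular bipartite graph, and let $A_k$ be the normalized biadjacency matrices. A draw is then a uniform path through the layers, and these paths form a hypergraph in $\mathcal U_{n,\ell}$. Every regular bipartite graph arises in this way with $\ell=2$.
\end{example}

\begin{problem}\label{pr:ind}
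\textbf{The Independent Layers Problem.}
This is Problem~\ref{pr:markov} with $A_k=J$ for all $k$. Its coverage time $\TJ$ satisfies $\Pr[\TJ\le t]=\Phi_m(t)^\ell$. The problem is to compare $\TA$ with $\TJ$.
\end{problem}

\begin{example}\label{ex:per}
To finish in $m$ draws, the reads must be distinct in every layer. Hence
\[
\Pr[\TA\le m]=\frac{m!}{m^m}\prod_{k=1}^{\ell-1}\per(A_k).
\]
For $\ell=2$, the inequality $\Pr[\TA\le m]\ge\Pr[\TJ\le m]$ is exactly the bound $\per(A_1)\ge m!/m^m$ of \cite{ego,fal}.
\end{example}

\begin{problem}\label{pr:batch}
\textbf{The Batch Comparison Problem.}
Let $\TB$ be the coverage time when each draw is a uniform $\ell$-subset of the $n$ items. The problem is to compare $\TA$ with $\TB$.
\end{problem}

\begin{example}
Let $m=3$ and $\ell=2$. The $6$-cycle is a Markov model, $K_{3,3}$ is the independent model, and $K_6$ is the batch model. Their probabilities of finishing within four draws are $\frac29>\frac{16}{81}>\frac{188}{1125}$, respectively.
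\end{example}

\section{A General Polynomial Approach for Markov Coverage Problems}\label{sec:tool}
We record the positions of $t$ reads in one layer by a polynomial of degree $t$ in $y=(y_1,\dots,y_m)$. This section shows that requiring a layer to be covered, and passing to the next layer, both preserve the following property.

\begin{definition}[{\cite[Definition~2.6 and Theorem~2.25]{BH}}]
A homogeneous polynomial $p$ of degree $t$ with non-negative coefficients is \emph{Lorentzian} if the following hold.
\begin{enumerate}
\item If $\alpha,\beta$ are exponent vectors of $p$ and $\alpha_i>\beta_i$, then there is $k$ with $\alpha_k<\beta_k$ such that $\alpha-e_i+e_k$ is an exponent vector of $p$.
\item Every partial derivative of $p$ of order $t-2$ is a quadratic form with at most one positive eigenvalue.
\end{enumerate}
\end{definition}

Linear forms with non-negative coefficients and the zero polynomial are Lorentzian. We use two facts due to Br\"and\'en and Huh.
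\begin{itemize}
\item[(F1)] Products of Lorentzian polynomials are Lorentzian. If $p$ is Lorentzian and $A$ is a non-negative matrix, then $p(Ay)$ is Lorentzian \cite[Corollary~2.32 and Theorem~2.10]{BH}.
\item[(F2)] If $p$ is Lorentzian of degree $t\ge1$, then $p^{1/t}$ is concave on the non-negative orthant \cite[Theorem~2.30 and Proposition~2.33]{BH}.
\end{itemize}

Define the commuting operators $C_jp=p-p|_{y_j=0}$, and let $C=C_1\cdots C_m$. Thus $Cp$ consists of the monomials of $p$ that contain every variable. The next lemma is a known truncation property (cf.\ \cite{BLP}), and we include its short proof.

\begin{lemma}\label{lem:trunc}
If $p$ is Lorentzian, then so is $C_jp$.
\end{lemma}
\begin{IEEEproof}
If $\alpha_j,\beta_j\ge1$ and $\alpha_i>\beta_i$, then the $j$-th coordinate of $\alpha-e_i+e_k$ is at least $1$. So the first condition is inherited from $p$. Now take a derivative of order $t-2$. If it involves $y_j$, it has the same value on $C_jp$ as on $p$. Otherwise its value on $C_jp$ is $y_j$ times a linear form, which has at most one positive eigenvalue.
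\end{IEEEproof}

Following Gurvits \cite{gur08}, the \emph{capacity} of a homogeneous polynomial $p$ of degree $t$ with non-negative coefficients is
\[
\cp(p)=\inf_{y>0}\frac{p(y)}{(y_1\cdots y_m)^{t/m}} .
\]
By homogeneity, the infimum may be restricted to $y_1\cdots y_m=1$. Set $L(y)=(y_1+\dots+y_m)/m$.

\begin{lemma}\label{lem:cap}
For every such $p$, the following hold.
\begin{itemize}
\item[(a)] $\cp(Lp)\ge\cp(p)$.
\item[(b)] $\cp(p(Ay))\ge\cp(p)$ for every doubly stochastic $A$.
\item[(c)] $\cp(p)\le p(\one)$, with equality if $\partial_jp(\one)$ does not depend on $j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\prod_jy_j=1$. The AM--GM inequality gives $L(y)\ge1$ and $\prod_i(Ay)_i\ge\prod_{i,j}y_j^{A_{ij}}=1$, which proves (a) and (b). In (c), the inequality follows by taking $y=\one$. For the equality, normalize $p(\one)=1$ and view the coefficients as a distribution on exponent vectors. Its mean is $(t/m)\one$, so AM--GM gives $p(y)\ge1$.
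\end{IEEEproof}

\begin{lemma}\label{lem:transfer}
Fix $t\ge1$, and define
\[
p_1=L^t,\qquad p_{k+1}(y)=(Cp_k)(A_ky).
\]
Then every $p_k$ is Lorentzian, and $\Pr[\TA\le t]=(Cp_\ell)(\one)$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from (F1) and Lemma~\ref{lem:trunc}. Let $X^{(1)},\dots,X^{(t)}$ be the reads, and let $I_k$ be the indicator that they cover layers $1,\dots,k$, with $I_0=1$. We claim that
\begin{equation}\label{eq:gen}
p_k(y)=\E\Big[I_{k-1}\prod_{r=1}^t y_{X^{(r)}_k}\Big].
\end{equation}
This is clear for $k=1$. Applying $C$ to \eqref{eq:gen} replaces $I_{k-1}$ by $I_k$. Given the first $k$ coordinates of all reads, their next coordinates are independent, and a read at position $i$ contributes the factor $(A_ky)_i$. This proves \eqref{eq:gen} for $k+1$. Finally, $(Cp_\ell)(\one)=\E[I_\ell]$.
\end{IEEEproof}

By Lemma~\ref{lem:cap}(b), passing to the next layer loses no capacity. It remains to bound the loss caused by $C$.

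\section{Problems~\ref{pr:markov} and~\ref{pr:ind}: One Additional Draw Suffices}\label{sec:main}
\subsection{A Capacity Inequality for Coverage}
\begin{theorem}\label{thm:cap}
For every Lorentzian polynomial $p$ of degree $t\ge1$ in $m$ variables, it holds that
\[
\cp(Cp)\ \ge\ \Phi_m(t-1)\,\cp(p).
\]
\end{theorem}

The example $p=L^t$ shows that the constant cannot exceed $\Phi_m(t)$. The proof descends from $t=\infty$, and the first lemma supplies the starting point.

\begin{lemma}\label{lem:crude}
If $p$ is Lorentzian of degree $t>m$, then $\cp(Cp)\ge(1-e^{1-t/m})^m\cp(p)$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=t/m>1$. By Lemma~\ref{lem:trunc}, it suffices to prove $\cp(C_jp)\ge(1-e^{1-\lambda})\cp(p)$. We may assume that $\cp(p)=1$. Fix $y>0$ with $\prod_iy_i=1$, and let $h(x)$ be the value of $p$ after $y_j$ is multiplied by $x$. Then $h(x)\ge x^\lambda$, and $h$ is log-concave by (F2). We must show that $h(1)-h(0)\ge1-e^{1-\lambda}$.

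If $h(0)\le e^{1-\lambda}h(1)$, this follows from $h(1)\ge1$. Otherwise $h(1)=e^ah(0)$ with $a<\lambda-1$. Here $a>0$, since $h$ is a non-constant polynomial with non-negative coefficients. Log-concavity gives $x^\lambda\le h(x)\le h(0)e^{ax}$ for $x\ge1$. Taking $x=(\lambda-1)/a$, we get
\[
h(1)-h(0)=h(0)(e^a-1)\ \ge\ (\lambda-1)^\lambda e^{1-\lambda}\cdot\frac{e^a-1}{a^\lambda}.
\]
The last fraction has logarithmic derivative $1+\frac1{e^a-1}-\frac\lambda a\le1-\frac{\lambda-1}{a}$, so it decreases on $(0,\lambda-1]$. At $a=\lambda-1$ the right-hand side equals $1-e^{1-\lambda}$.
\end{IEEEproof}

The second lemma concerns only the classical collector.

\begin{lemma}\label{lem:stirling}
For $t>m$, the ratio $\gamma_t=\Phi_m(t-1)/\Phi_m(t)$ satisfies
\[
\Big(1-\frac{\gamma_t}{m}\Big)^t\ \le\ 1-\gamma_t\ \le\ \frac{m-1}{t}.
\]
\end{lemma}
\begin{IEEEproof}
Let $k=t-m$ and $\rho=\gamma_t/m=S(t-1,m)/S(t,m)$. Choose a uniform partition of $[t]$ into $m$ blocks, and let $Y$ be the number of other elements in the block of $1$. Two given elements share a block with probability $\rho$. Together with $S(t,m)=mS(t-1,m)+S(t-1,m-1)$, this gives
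\[
\E[Y]=(t-1)\rho,\qquad \Pr[Y=0]=1-m\rho>0 .
\]
At most $m-1$ of the $t$ elements are singletons, which proves the upper bound.

For the lower bound, suppose first that $k=1$. Then $\rho=1/\binom t2$, and
\[
(1-\rho)^t\le1-t\rho+\tbinom t2\rho^2=1-m\rho .
\]

Now let $k\ge2$, and let $W$ be a sum of $m-1$ independent uniform variables on $[0,1]$. Comparing coefficients in $(e^x-1)^{m-1}=x^{m-1}\E[e^{xW}]$ gives $S(N,m-1)=\binom N{m-1}\E[W^{N-m+1}]$ for $N\ge m-1$. Hence, for $0\le i\le k$,
\[
\Pr[Y=i]=\binom{t-1}{i}\frac{S(t-1-i,m-1)}{S(t,m)}
=\frac{\binom{t-1}{m-1}}{S(t,m)}\binom ki\,\E[W^{k-i}].
\]
So $Y$ is a mixture of binomial variables with $k$ trials: the success probability is $1/(1+W)$, with the law of $W$ reweighted by $(1+W)^k$. Jensen's inequality gives $\Pr[Y=0]\ge(1-\E[Y]/k)^k$, that is,
\begin{equation}\label{eq:jensen}
1-m\rho\ \ge\ \Big(1-\frac{(t-1)\rho}{k}\Big)^k .
\end{equation}
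Set $w=(m-1)\rho/(1-\rho)\in(0,1)$. Then $1-m\rho=(1-\rho)(1-w)$ and $1-(t-1)\rho/k=(1-\rho)(1-w/k)$. Write
\[
a=-\log(1-\rho),\qquad \Lambda=-\log(1-w),\qquad \Lambda_k=-k\log(1-w/k).
\]
In this notation, \eqref{eq:jensen} reads
\begin{equation}\label{eq:logs}
\Lambda\le(k-1)a+\Lambda_k ,
\end{equation}
and the desired bound reads $\Lambda\le(k-1)a+ma$. It therefore suffices to show that $ma\ge\Lambda_k$.

Since $w=(m-1)(e^a-1)$ and $a/(e^a-1)\ge1-a/2$, we have
\[
ma=a+\frac{wa}{e^a-1}\ \ge\ w+a\Big(1-\frac w2\Big).
\]
Let $b_i=(1-k^{1-i})/(k-1)$, so that $b_1=0$ and $b_i-b_{i-1}=k^{1-i}$ for $i\ge2$. By \eqref{eq:logs},
\[
a\ \ge\ \frac{\Lambda-\Lambda_k}{k-1}=\sum_{i\ge2}\frac{b_iw^i}{i}.
\]
Using $2(i-1)\ge i$ for $i\ge2$, we conclude that
\[
ma\ \ge\ w+\sum_{i\ge2}\Big(\frac{b_i}{i}-\frac{b_{i-1}}{2(i-1)}\Big)w^i
\ \ge\ w+\sum_{i\ge2}\frac{k^{1-i}w^i}{i}=\Lambda_k .
\]
\end{IEEEproof}

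\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
For $t\le m$ the right-hand side is zero, so let $t>m$. Call a Lorentzian polynomial \emph{full} if every monomial of its degree has a positive coefficient. Full polynomials have positive capacity. Let $c_t$ be the infimum of $\cp(Cp)/\cp(p)$ over all full $p$ of degree $t$. The main step is to show that
\begin{equation}\label{eq:rec}
c_t\ \ge\ \gamma_t\,c_{t+1}.
\end{equation}

\emph{Balancing.} Let $p$ be full of degree $t$. On the set $y_1\cdots y_m=1$, the polynomial $Cp$ is at least a positive multiple of $\sum_jy_j^{t-m}$, so it attains its minimum at some $y^*$. Replace each $y_j$ by $y_j^*y_j$. This keeps $p$ full and changes neither $\cp(p)$ nor $\cp(Cp)$. Now $\one$ minimizes $(Cp)(y)/(y_1\cdots y_m)^{t/m}$. Writing $Z=\cp(Cp)$, we obtain
\[
(Cp)(\one)=Z,\qquad \partial_j(Cp)(\one)=\frac{tZ}{m}\quad\text{for all }j .
\]

\emph{Releasing one item.} Fix $j$. Let $h_j(x)$ be the value of $\big(\prod_{i\ne j}C_i\big)p$ at $y_j=x$, with all other variables equal to $1$. The value of $Cp$ at the same point is $h_j(x)-h_j(0)$, so
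\[
h_j(1)-h_j(0)=Z,\qquad h_j'(1)=\frac{tZ}{m}.
\]
By Lemma~\ref{lem:trunc} and (F2), $h_j^{1/t}$ is concave. It lies below its tangent at $x=1$, and thus
\[
h_j(0)\le h_j(1)\Big(1-\frac{h_j'(1)}{t\,h_j(1)}\Big)^t .
\]
For $\gamma=Z/h_j(1)\in(0,1]$, this says that $F(\gamma)\ge0$, where $F(x)=(1-x/m)^t-(1-x)$. The function $F$ is strictly convex on $[0,1]$, with $F(0)=0$, and $F(\gamma_t)\le0$ by Lemma~\ref{lem:stirling}. So $F<0$ on $(0,\gamma_t)$, which forces $\gamma\ge\gamma_t$. Hence $h_j(1)\le Z/\gamma_t$.

\emph{Adding one draw.} The polynomial $Lp$ is full of degree $t+1$, and $C(y_jp)=y_j\big(\prod_{i\ne j}C_i\big)p$. By Lemma~\ref{lem:cap},
\[
c_{t+1}\cp(p)\le c_{t+1}\cp(Lp)\le \big(C(Lp)\big)(\one)=\frac1m\sum_{j=1}^mh_j(1)\le\frac{\cp(Cp)}{\gamma_t}.
\]
This proves \eqref{eq:rec}.

Iterating \eqref{eq:rec} and applying Lemma~\ref{lem:crude}, we get for every $s>t$ that
\[
c_t\ \ge\ \frac{\Phi_m(t-1)}{\Phi_m(s-1)}\,c_s\ \ge\ \Phi_m(t-1)\,(1-e^{1-s/m})^m .
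\]
Letting $s\to\infty$ proves the theorem for full polynomials.

For any other non-zero Lorentzian $p$ and $0<\varepsilon<1$, the polynomial $p_\varepsilon(y)=p\big((1-\varepsilon)y+\varepsilon Jy\big)$ is full. By Lemma~\ref{lem:cap}(b), $(Cp_\varepsilon)(y)\ge\Phi_m(t-1)\cp(p)$ whenever $y>0$ and $\prod_jy_j=1$. Fix $y$ and let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{The Coverage Time}
\begin{theorem}\label{thm:main}
For every Markov model and every $t\ge1$, it holds that
\[
\Pr[\TA\le t]\ \ge\ \Phi_m(t)\,\Phi_m(t-1)^{\ell-1}.
\]
In particular, $\TA\preceq\TJ+1$.
\end{theorem}
\begin{IEEEproof}
Use the polynomials of Lemma~\ref{lem:transfer}. Since $Cp_1$ is symmetric, Lemma~\ref{lem:cap}(c) gives $\cp(Cp_1)=\Phi_m(t)$. Theorem~\ref{thm:cap} and Lemma~\ref{lem:cap}(b) give
\[
\cp(Cp_{k+1})\ge\Phi_m(t-1)\cp(p_{k+1})\ge\Phi_m(t-1)\cp(Cp_k).
\]
The bound follows from $\Pr[\TA\le t]=(Cp_\ell)(\one)\ge\cp(Cp_\ell)$. It is at least $\Phi_m(t-1)^\ell=\Pr[\TJ+1\le t]$.
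\end{IEEEproof}

By the upper bound in Lemma~\ref{lem:stirling}, the two models can also be compared at the same time.

\begin{corollary}
For every Markov model and every $t>m$, it holds that
\[
\Pr[\TA\le t]\ \ge\ \Big(1-\frac{m-1}{t}\Big)^{\ell-1}\Pr[\TJ\le t].
\]
\end{corollary}

For instance, $2m$ random edges of any regular bipartite graph with sides of size $m$ cover its vertices with probability at least half of that for $K_{m,m}$. This determines the smallest such probability, which is exponentially small in $m$, within a factor of two.

\begin{remark}
Theorem~\ref{thm:cap} also applies to dependent draws of other kinds. The basis generating polynomial of a matroid is Lorentzian \cite{BH,AOV}. Color a matroid of rank $t$ with $m$ colors so that a uniform basis has the same expected number of elements of each color. By (F1), Lemma~\ref{lem:cap}(c) and Theorem~\ref{thm:cap}, the basis contains all colors with probability at least $\Phi_m(t-1)$.
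\end{remark}

\section{Transitive Models and Coverage Monotonicity}\label{sec:trans}
A \emph{symmetry} of a Markov model is a permutation of the items that preserves each layer and the distribution of a draw. The model is \emph{transitive} if some group $\Gamma$ of symmetries acts transitively on every layer. For example, let each layer be a copy of a finite group, and let $X_{k+1}=X_k\xi_k$, where the steps $\xi_k$ are independent and arbitrarily distributed. Left multiplications then form such a group.

For transitive models the additional draw can be removed. As in \cite{ego,fal}, the argument averages two coordinates at a time. A \emph{mixing matrix} is a symmetric matrix $Q$ with non-negative off-diagonal entries and zero row sums. For such a matrix, $e^{sQ}$ is doubly stochastic for all $s\ge0$.

\begin{lemma}\label{lem:mix}
Let $p$ be a Lorentzian polynomial of degree $t\ge1$, and let $Q$ be a mixing matrix. Suppose that both are invariant under the same transitive group of permutations of $[m]$. Set $q_s(y)=p(e^{sQ}y)$. Then $(Cq_s)(\one)$ is non-increasing in $s\ge0$.
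\end{lemma}
\begin{IEEEproof}
Each $q_s$ is Lorentzian and invariant under the group, and
\[
\frac{\partial q_s}{\partial s}=\sum_j(Qy)_j\,\partial_jq_s
=\sum_{j<k}Q_{jk}\,(y_k-y_j)(\partial_j-\partial_k)q_s .
\]
Fix $s$ and $j<k$. Let $P(y_j,y_k)$ be obtained from $q_s$ by applying $C_i$ and then setting $y_i=1$, for all $i\ne j,k$. Put $R=(y_k-y_j)(\partial_j-\partial_k)P$ and $\varphi(u)=P(u,1-u)$. The contribution of the pair $j,k$ to the derivative of $(Cq_s)(\one)$ is $Q_{jk}$ times
\[
R(1,1)-R(1,0)-R(0,1)+R(0,0)=\varphi'(1)-\varphi'(0).
\]
Let $\mu_j$ be the sum of the coefficients of those monomials of $q_s$ whose only missing variable is $y_j$. Then $\varphi(0)=\mu_j+P(0,0)$ and $\varphi(1)=\mu_k+P(0,0)$. By transitivity $\mu_j=\mu_k$, so $\varphi(0)=\varphi(1)$. By Lemma~\ref{lem:trunc} and (F2), $\varphi^{1/t}$ is concave on $[0,1]$. Hence $\varphi$ attains its minimum at both endpoints, and $\varphi'(1)\le0\le\varphi'(0)$. Every contribution is therefore non-positive.
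\end{IEEEproof}

\begin{theorem}\label{thm:trans}
For every transitive Markov model, with group $\Gamma$, it holds that
\[
\TA\preceq\TJ .
\]
Moreover, let $Q$ be a mixing matrix that is invariant under the action of $\Gamma$ on the last layer. If $A_{\ell-1}$ is replaced by $A_{\ell-1}e^{sQ}$, then the coverage time is stochastically non-decreasing in $s\ge0$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:gen}, $p_k$ is invariant under the action of $\Gamma$ on layer $k$. Apply Lemma~\ref{lem:mix} to $p_k$ and the mixing matrix $J-I$. As $s\to\infty$, we have $e^{s(J-I)}\to J$, and $p_k(Jy)=p_k(\one)L(y)^t$. Thus
\[
(Cp_k)(\one)\ \ge\ \Phi_m(t)\,p_k(\one).
\]
Since $p_1(\one)=1$ and $p_{k+1}(\one)=(Cp_k)(\one)$, this gives $\Pr[\TA\le t]\ge\Phi_m(t)^\ell$. The replacement in the second claim turns $p_\ell(y)$ into $p_\ell(e^{sQ}y)$, so Lemma~\ref{lem:mix} applies directly.
\end{IEEEproof}

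The second claim proves the monotonicity conjecture \cite[Conjecture~1]{GY}, in the stochastic order, for the following nested pairs in $\mathcal U_{n,\ell}$.

\begin{corollary}
Let each layer be a copy of a finite abelian group $G$, and let $X_{k+1}-X_k$ be uniform on $D_k\subseteq G$. Let $H$ be a subgroup such that $D_{\ell-1}$ has the same number of elements in every coset of $H$ that it meets. Then enlarging $D_{\ell-1}$ to $D_{\ell-1}+H$ can only increase the coverage time in the stochastic order.
\end{corollary}
\begin{IEEEproof}
Let $B$ be the matrix that averages over each coset of $H$, and take $\Gamma=G$ and $Q=B-I$. Then $e^{sQ}\to B$, and $A_{\ell-1}B$ is the transition matrix of a uniform step from $D_{\ell-1}+H$.
\end{IEEEproof}

\section{Problem~\ref{pr:batch}: The Batch Sampling Model}\label{sec:batch}
To connect these results with the batch conjecture \cite[Conjecture~2]{GY}, one more comparison is needed.

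\begin{theorem}\label{thm:batch}
For all $m$ and $\ell$, it holds that $\TJ\preceq\TB$.
\end{theorem}
\begin{IEEEproof}
Fix $t$. We change the draws one at a time. Let the first $s$ draws come from Problem~\ref{pr:ind} and the last $t-s-1$ from the batch model, where $0\le s<t$. Let $U$ be the set of items missed by these $t-1$ draws. It suffices to show that a further draw from Problem~\ref{pr:ind} is at least as likely to contain $U$ as a further batch is.

Call a set \emph{scattered} if it has at most one item in each layer. We claim that for $r\le\ell$, the scattered $r$-sets maximize $\Pr[U=V]$ among all $r$-sets $V$. Suppose that $V$ has $r_k$ items in layer $k$, and let $\sigma(c)=c!\,S(s,c)$ be the number of surjections from $[s]$ onto $[c]$. Then
\begin{equation}\label{eq:U}
\Pr[U=V]=m^{-\ell s}\sum_{c_1,\dots,c_\ell}\beta_r(c_1+\dots+c_\ell)\prod_{k=1}^\ell\binom{m-r_k}{c_k}\sigma(c_k),
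\end{equation}
where $0\le c_k\le m-r_k$, and $\beta_r(v)$ is the probability that the batches avoid a given $r$-set and cover a given disjoint set of $n-r-v$ items. Define
\[
N_v(a,b)=\sum_{c+d=v}\binom ac\binom bd\sigma(c)\sigma(d).
\]
Pascal's rule, followed by pairing $(c,d)$ with $(d,c)$, gives
\[
N_v(a+1,b)-N_v(a,b+1)=\sum_{\substack{c+d=v-1\\ c<d}}
\left[\binom ac\binom bd-\binom ad\binom bc\right]
\big[\sigma(c+1)\sigma(d)-\sigma(c)\sigma(d+1)\big].
\]
The first bracket is non-negative when $a\le b$. The polynomial $\sum_cS(s,c)x^c$ has only real roots \cite{harper}. By Newton's inequalities, $\sigma$ is therefore log-concave, and it has no internal zeros. So the second bracket is non-negative as well.

If $V$ is not scattered, then some layer $k$ has $r_k\ge2$ and another layer has no item of $V$. Taking $a=m-r_k$ and $b=m-1$ shows that moving an item of $V$ from the first layer to the second does not decrease \eqref{eq:U}. Repeating this step leads to a scattered set, and all scattered $r$-sets have the same probability. This proves the claim.

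There are $\binom\ell rm^r$ scattered $r$-sets. Each has probability at least $\Pr[|U|=r]/\binom nr$ of being $U$, and lies in a draw from Problem~\ref{pr:ind} with probability $m^{-r}$. Such a draw therefore contains $U$ with probability at least
\[
\sum_{r=0}^{\ell}\Pr[|U|=r]\,\frac{\binom\ell r}{\binom nr},
\]
which is exactly the probability that a batch contains $U$.
\end{IEEEproof}

Combining Theorems~\ref{thm:main}, \ref{thm:trans} and~\ref{thm:batch} gives the following.

\begin{corollary}\label{cor:batch}
Every Markov model satisfies $\TA\preceq\TB+1$, and every transitive Markov model satisfies $\TA\preceq\TB$. The same inequalities hold for the expectations.
\end{corollary}

Neither statement extends to all of $\mathcal U_{n,\ell}$, even under transitivity.

\begin{example}\label{ex:fano}
The seven lines of the Fano plane form a model in $\mathcal U_{7,3}$. By inclusion--exclusion, its expected coverage time is $163/30=5.433\ldots$, while that of the batch model is $5.420\ldots$. We believe that this observation is due to Barak-Pelleg and Berend, and claim no credit for it.
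\end{example}

\begin{example}\label{ex:parity}
Let $\ell=3$ and let $m$ be even. Divide the items into $m/2$ groups, each having two items in every layer, labeled $0$ and $1$. In each group, take as hyperedges the four triples with one item per layer and an even sum of labels. This is a hypergraph in $\mathcal U_{n,3}$. Any two hyperedges of a group intersect, so each group needs at least three draws. The coverage time $T$ is thus always at least $3m/2$. The batch model can finish in $m$ draws, so $T\preceq\TB+c$ requires $c\ge m/2=n/6$.
\end{example}

\section{Future Work}\label{sec:future}
The main question left open is whether the additional draw is ever needed.

\begin{conjecture}
Every Lorentzian polynomial $p$ of degree $t$ in $m$ variables satisfies $\cp(Cp)\ge\Phi_m(t)\cp(p)$. Consequently, $\TA\preceq\TJ$ for every Markov model.
\end{conjecture}

The polynomial inequality holds for $t=m$ by \cite[Theorem~3.5]{gur09}, and for polynomials invariant under a transitive group by Lemmas~\ref{lem:cap}(c) and~\ref{lem:mix}. Our general argument does not reach it, because its tangent bound is not tight at $p=L^t$.

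It would also be useful to treat tasks in which every item must be seen several times, or in which an erasure code allows some items to be missed. Finally, Theorem~\ref{thm:trans} gives monotonicity only when an end layer is mixed. Whether the same holds for an interior transition of a transitive model is open.

\end{document}
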